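# Optimal Design of Wastewater Treatment Networks with Repeatable Units: A Linear Program for One Contaminant, Undecidable for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A wastewater treatment network (WWTN) is usually optimized over a superstructure that fixes in advance how many separately fed units of each technology are available. This paper asks whether a superstructure can be computed that is guaranteed to contain an optimal network. We assume constant removal ratios, inlet and discharge limits, linear blending and no water loss. The objective is the total treated flow, and any finite number of units is allowed. For one contaminant and positive limits, we give an explicit finite multi-commodity linear program that solves the problem exactly. For two contaminants, we prove that exact design is undecidable, even for one fixed waste stream and one fixed set of technologies. Given the two discharge limits, no algorithm can decide whether they can be met by treating at most twice the waste flow, or whether an optimal network exists. When an optimal network exists, the number of units it needs has no computable bound. The negative results concern exact optimality and assume no fixed charge per unit.

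**Keywords:** Wastewater treatment, Superstructure, Multi-commodity flow, Global optimization, Undecidability

## 1. Introduction

The cost of an effluent treatment system depends on which streams are mixed, which are kept apart, and in what order the technologies are applied. WWTN design seeks the cheapest such arrangement that satisfies the discharge limits.

Two kinds of methods are in use. Pinch methods compute a target before a network is drawn. Wang and Smith [1] introduced them for distributed treatment, Kuo and Smith [2] extended them, and Sahu et al. [3] gave an algebraic targeting procedure. Optimization methods, following Galan and Grossmann [4], solve a nonconvex program over a superstructure. Both the algorithms [5, 6] and the formulations have since been strengthened. In particular, Cheng and Li [7] adapted multi-commodity flow formulations of the pooling problem [8] to the WWTN, and asked what other such formulations exist.

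These global methods certify optimality within the chosen superstructure. In [7], one node stands for all units of a technology, so those units share one inlet mixture. A plant can also feed them differently, for example by placing them in series. To allow this, the technology must be listed several times. A claim of optimality over all networks therefore requires knowing how many copies are enough.

This question has been studied in process synthesis. Kovács et al. [9] call a superstructure *rigorous* if it provably contains an optimal network, and they construct such superstructures for a class of separation problems. The IDEAS framework of Wilson and Manousiouthakis [10] instead represents all networks by an infinite linear program (LP), which is then approximated. On the negative side, pooling [11] and energy system synthesis [12] are NP-hard. Those results concern finite programs, and do not say whether a sufficient finite program can be written down.

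The contribution of this paper is to settle the question for the WWTN with the total flow objective.

- For one contaminant and positive limits, a rigorous superstructure can be computed, and the design problem is a finite LP (Theorem 1).
- For two contaminants, no algorithm produces a rigorous superstructure. Whether a given cost can be achieved is undecidable, even when the discharge limits are the only input (Theorem 2 and Corollary 1).

To our knowledge, the second statement is the first undecidability result for steady-state water network synthesis.

The proof borrows three ideas. Storing counters in prime exponents is due to Minsky [13], and denominators have been used to analyze affine iterations by Kurganskyy and Potapov [14]. Monniaux [15, 16] used a parabola to make a finite convex object exist only when a computation halts. Our lower bounds are dual certificates in the spirit of [10]. The new task is to obtain a computation from mixing and diagonal removal matrices alone, with two concentrations and with every connection permitted.

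Section 2 states the problem and a general lower bound. Section 3 solves the single-contaminant case. Section 4 reduces halting to a closure property of sets of numbers, and Section 5 realizes that property in a plant. Section 6 concludes.

## 2. Problem Statement

### 2.1. Problem Description

Concentrations are nonnegative vectors with one entry per contaminant, and vector inequalities are componentwise. All data are rational.

Waste stream $s\in S$ has flow $\beta_s>0$ and concentration $a_s$. Put $\beta=\sum_s\beta_s$. Technology $t\in T$ has an inlet limit $u_t>0$, a total capacity $\eta_t$ (possibly infinite), and a diagonal conversion matrix $R_t$. Each diagonal entry is one minus a removal ratio and lies in $[0,1]$. The discharge limit is $\theta>0$.

A *network* has a finite set $U$ of units. Unit $i$ has a technology $t(i)$, a flow $F_i>0$, an inlet concentration $c_i$ and an outlet concentration $o_i=R_{t(i)}c_i$. The discharge mixer has index $0$. We set $F_0=\beta$, $F_s=\beta_s$ and $o_s=a_s$. The flow from $i\in S\cup U$ to $j\in U\cup\{0\}$ is $f_{ij}\ge0$. Recycles are allowed.

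**The N Formulation**

$$\min\ \sum_{i\in U}F_i \tag{N-1}$$

$$\text{s.t.}\quad \sum_j f_{ij}=F_i,\qquad \sum_i f_{ij}=F_j, \tag{N-2}$$

$$\sum_i f_{ij}\,o_i=F_j\,c_j, \tag{N-3}$$

$$c_i\le u_{t(i)},\qquad c_0\le\theta, \tag{N-4}$$

$$\sum_{i:\,t(i)=t}F_i\le\eta_t. \tag{N-5}$$

The value (N-1) is the *cost*. With at most one unit per technology, this is the model of [7] without its auxiliary variable bounds. Here $U$ is also a decision. A *superstructure* specifies a finite number of available units of each technology.

### 2.2. Lower Bounds from Concave Potentials

**Proposition 1.** *Let $\psi$ be concave and nondecreasing. Suppose that $\psi(c)-\psi(R_tc)\le w_t$ for every $t$ and all $0\le c\le u_t$. Then every feasible network satisfies*

$$\sum_{i\in U}w_{t(i)}F_i\ \ge\ \sum_s\beta_s\psi(a_s)-\beta\psi(\theta).$$

*Proof.* By (N-2), the left side minus the right side equals

$$\sum_{i\in U}F_i\big[w_{t(i)}-\psi(c_i)+\psi(o_i)\big]+\sum_j\Big[F_j\psi(c_j)-\sum_if_{ij}\psi(o_i)\Big]+\beta\big[\psi(\theta)-\psi(c_0)\big]. \tag{1}$$

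The three kinds of brackets are nonnegative by the hypothesis, by concavity and by monotonicity, respectively. ∎

## 3. An Exact Multi-Commodity Flow Formulation for One Contaminant

For one contaminant, write $r_t$ for $R_t$ and put $\lambda_0=\min(\theta,\min_tu_t)$. Let $\Lambda$ consist of all numbers that are at least $\lambda_0$ and have the form

$$x\prod_tr_t^{\,n_t},\qquad x\in\{a_s\}_{s\in S}\cup\{u_t\}_{t\in T}\cup\{\theta\},\quad n_t\in\{0,1,2,\dots\}.$$

This set is finite and computable because $\lambda_0>0$. Its elements are the concentrations of the commodities fed to the units.

Introduce one unit $i=(t,\lambda)$ for each $t\in T$ and each $\lambda\in\Lambda$ with $\lambda\le u_t$. Give it the constant nominal concentrations $\bar c_i=\lambda$ and $\bar o_i=r_t\lambda$. Put $\bar o_s=a_s$ and $\bar c_0=\theta$.

**The L Formulation**

$$\min\ \text{(N-1)}\quad\text{s.t.}\quad \text{(N-2)},\ \text{(N-5)},\ f,F\ge0,\quad \sum_if_{ij}(\bar o_i-\bar c_j)\le0\ \ \forall j.$$

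**Theorem 1.** *For one contaminant, a feasible network exists if and only if the L formulation is feasible. In that case an optimal solution of this LP gives a network that is optimal among all finite networks. It has at most $|T||\Lambda|$ units.*

*Proof.* Take an LP solution and delete the units without flow. Consider the monotone map that replaces each $c_j$ by $F_j^{-1}\sum_if_{ij}o_i$. Starting from $\bar c$, its iterates decrease and stay nonnegative. They converge to a solution $c\le\bar c$ of (N-3). This gives a feasible network of the same cost.

Conversely, let a feasible network send total flow $\Phi_t$ through technology $t$. It suffices to show that the LP is feasible with $\eta_t$ replaced by $\Phi_t$. Suppose it is not. By Farkas' lemma there are numbers $y_i$, $v_j$, $\mu_j\ge0$ and $w_t\ge0$ with

$$y_i\le v_j+\mu_j(\bar o_i-\bar c_j)\ \ \forall i,j,\qquad v_i-y_i\le w_{t(i)}\ \ \text{for every unit }i,$$

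$$\sum_s\beta_sy_s-\beta v_0>\sum_tw_t\Phi_t.$$

The function $\varphi(c)=\min_j[v_j+\mu_j(c-\bar c_j)]$ is concave and nondecreasing, with $\varphi(\bar o_i)\ge y_i$ and $\varphi(\bar c_j)\le v_j$. Hence

$$\varphi(\lambda)-\varphi(r_t\lambda)\le w_t\ \ (\lambda\in\Lambda,\ \lambda\le u_t),\qquad \sum_s\beta_s\varphi(a_s)-\beta\varphi(\theta)>\sum_tw_t\Phi_t. \tag{2}$$

Let $\psi$ interpolate $\varphi$ linearly between consecutive points of $\Lambda$, and let it be constant beyond $\max\Lambda$. On $[0,\lambda_0]$, let it be a supporting line of $\varphi$ at $\lambda_0$. Then $\psi$ is concave and nondecreasing, equals $\varphi$ on $\Lambda$, and is at least $\varphi$ on $[0,\lambda_0]$. Every $a_s$ and every $r_t\lambda$ lies in $\Lambda\cup[0,\lambda_0]$, so (2) also holds for $\psi$.

The function $\psi(c)-\psi(r_tc)$ vanishes at $0$ and is convex between consecutive points of $\Lambda\cup\{0\}$. Since $u_t\in\Lambda$, it is at most $w_t$ throughout $[0,u_t]$. The second inequality in (2) now contradicts Proposition 1. ∎

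## 4. Modeling a Counter Machine with One Number

We use the following theorem of Minsky [13]. There is a machine $\mathcal M$ with two nonnegative integer counters for which it is undecidable, given $n$, whether $\mathcal M$ halts from the counter values $(n,0)$. Its instructions have three forms:

- increment a counter and go to $j$;
- if a counter is zero go to $j$, and otherwise decrement it and go to $j'$;
- halt.

### 4.1. Affine Programs

An *affine program* has finitely many states, each marked OR or AND, and finitely many transitions. A transition $e$ leads from a state to a state and updates a real register by a rational map $z\mapsto m_ez+b_e$. Each AND state has exactly two outgoing transitions.

A set of configurations $(s,z)$ is *closed* if it contains at least one successor of each of its OR configurations, and both successors of each of its AND configurations. Put $z_n=1/(15\cdot2^{n+1})$.

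**Proposition 2.** *For every integer $N\ge7$ coprime to $30$, there are an affine program with all slopes at least $N/15$, a state $s_0$ and an integer $Z$ such that, for every $n$:*

*(a) $(s_0,z_n)$ lies in a closed set with registers in $[-Z,Z]$;*

*(b) if $\mathcal M$ halts on $n$, that set can be chosen finite;*

*(c) if $\mathcal M$ does not halt on $n$, then $(s_0,z_n)$ lies in no finite closed set.*

*Proof.* Let $D_\pi(z)$ be the exponent of the prime $\pi$ in the denominator of a rational $z$. Index the counters by $\pi\in\{2,3\}$. Counter $\pi$ is stored as $D_\pi(z)-1$, and $D_5(z)$ serves as a clock.

Write $s\xrightarrow{\lambda}s'$ for the collection of transitions $z\mapsto N\lambda z/5-b$ with $b=0,\dots,N^2$. The states are the instructions of $\mathcal M$, with $s_0$ the initial one, together with the auxiliary states below. All are OR states except $i^0$ and $i^+$, and $b$ is always an integer.

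1. If $i$ increments counter $\pi$, include $i\xrightarrow{1/\pi}j$.
2. If $i$ tests counter $\pi$, include $i\xrightarrow{1}i^0$ and $i\xrightarrow{\pi}i^+$. State $i^0$ leads to $j$ and to $\mathrm{Zero}_\pi$. State $i^+$ leads to $j'$ and to $\mathrm{Pos}_\pi$. These four transitions are $z\mapsto Nz$.
3. A halting state has the loops $z\mapsto Nz-b$ with $0\le b\le N^2$.
4. $\mathrm{Int}_\pi$ has the loops $z\mapsto(Nz-b)/\pi$ with $|b|\le N^2$.
5. $\mathrm{Zero}_\pi$ leads to $\mathrm{Int}_\pi$ by $z\mapsto Nz-b/\pi$, where $\pi\nmid b$ and $|b|\le3N^2$.
6. Include $\mathrm{Pos}_\pi\xrightarrow{\pi}\mathrm{Pos}_\pi$ and $\mathrm{Pos}_\pi\xrightarrow{1}\mathrm{Zero}_\pi$.

The configurations with register in $[0,N]$ at OR states and in $[0,1]$ at AND states form a closed set $\Omega$. This proves (a) with $Z=N$.

Call a configuration *good* if it lies in a finite closed set. For rational $z$ we prove three necessary conditions for goodness. For $z\in[0,N]$, each is also sufficient, with a finite closed set inside $\Omega$.

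*A good $(\mathrm{Int}_\pi,z)$ has $D_\pi(z)=0$.* Otherwise every loop raises $D_\pi$, so no closed set containing it is finite. For sufficiency, one of the $\pi$ integers $b\in(Nz-\pi,Nz]$ makes the numerator of $Nz-b$ divisible by $\pi$. That successor lies in $[0,1)$, and its denominator divides the denominator of $z$. Repeating this choice visits finitely many numbers.

*A good $(\mathrm{Zero}_\pi,z)$ has $D_\pi(z)=1$.* This is necessary for $D_\pi(Nz-b/\pi)=0$ when $\pi\nmid b$. For sufficiency, choose $b\in(\pi Nz-\pi,\pi Nz]$ in the same way.

*If $D_5(z)\ge1$, a good $(\mathrm{Pos}_\pi,z)$ has $D_\pi(z)\ge1$.* Otherwise $D_\pi$ stays zero, so no exit to $\mathrm{Zero}_\pi$ is good, while every loop raises $D_5$. For sufficiency, loop $D_\pi(z)-1$ times and exit.

Now let $(i,z)$ represent a configuration of $\mathcal M$, with $D_5(z)\ge1$. This holds for $(s_0,z_n)$. Subtracting an integer does not change a denominator, so an increment is simulated correctly for every $b$. At a test, the incorrect branch is not good, by the conditions above. A finite closed set containing $(s_0,z_n)$ must therefore contain a representative of every step of the run, with $D_5$ increasing at each step. This proves (c).

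If the run halts, follow it inside $\Omega$ and add the finite closed sets for its tests. At the halting state, repeatedly replace $z$ by the fractional part of $Nz$, which visits finitely many numbers. This proves (b). ∎

**Proposition 3.** *Let $1<m_-<m^*<m_+$. There is an affine program with properties (a)–(c) whose slopes are pairwise distinct and lie in $(m_-,m_+)$, and whose two slopes at each AND state lie on opposite sides of $m^*$.*

*Proof.* The intervals $(m_-^L,m_+^L)$, $L\ge2$, cover some half-line $[\mu_0,\infty)$. Apply Proposition 2 with $N\ge15m_+\mu_0$. Replace each transition in turn by a path through new OR states, as follows.

Choose the first slope to be an unused rational in $(m_-,m_+)$, on the required side of $m^*$ if the path starts at an AND state. The original slope divided by this one is at least $\mu_0$. It therefore has an $L$th root in $(m_-,m_+)$ for some $L\ge2$. Choose $L-1$ rational slopes near this root, and determine the last slope from the required product. A generic choice avoids all repetitions. Put the original offset on the last transition.

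Closed sets of the old program extend along the paths, and closed sets of the new program restrict to the old states. Both operations preserve finiteness. The intermediate registers are uniformly bounded, so it suffices to enlarge $Z$. ∎

### 4.2. Rule Systems

The plant will have no states, and its inlet limits will impose only one-sided tests. We next remove the states and keep only such tests.

Fix a small rational $\varepsilon>0$. Every smallness condition on $\varepsilon$, here and in Section 5, is absolute and independent of the program. Define

$$J=[\tfrac23-\varepsilon,\tfrac23+\varepsilon],\qquad x(\tau)=\frac6{2\tau-1},\qquad d_C(k)=\frac{27-45k}{k(1-k)},$$

$$\Gamma(\tau,\omega)=d_C\Big(\frac{1-\tau}{\omega}\Big)-x(\tau).$$

A *rule* is a triple $(X,v,g)$ with type $X\in\{B,C\}$ and rational $v,g\in J$. Put $k=(1-v)/g$. The rule *applies* to $\tau$ if $\tau\le v$, and it then *sends* $\tau$ to $(1-\tau)/k$, which is at least $g$.

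Given finitely many rules, a set $V\subseteq J$ is *closed* if every $\tau\in V$ satisfies one of the following conditions.

- **(B)** A rule of type $B$ sends $\tau$ into $V$.
- **(C)** Two rules of type $C$, possibly equal, send $\tau$ to $\omega,\omega'\in V$ with $\Gamma(\tau,\omega)\le0\le\Gamma(\tau,\omega')$.

**Proposition 4.** *There are finitely many rules and a computable sequence of rationals $\tau_n\in J$ such that each $\tau_n$ lies in a closed set, and lies in a finite closed set if and only if $\mathcal M$ halts on $n$.*

*Proof.* **Constants.** At $(\frac23,\frac23)$, the function $\Gamma$ vanishes and has gradient $(378,135)$. Put $h=\frac23+\frac\varepsilon4$. Then $\Gamma(h,\cdot)$ is strictly increasing on $J$ and has a zero $\omega^*=\frac23-0.7\varepsilon+O(\varepsilon^2)$. The increasing function

$$\omega(m)=\frac{m(1-h)}{h+m(1-h)}$$

takes the value $\omega^*$ at some $m^*$ near $4$. Since $\frac12<\omega^*<h$, we have $\omega^*(1-\omega^*)>h(1-h)$. Choose an interval $(m_-,m_+)$ around $m^*$ so small that all $m,m'$ in it satisfy

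$$\tfrac23-\varepsilon<\omega(m)<h,\qquad \omega(m')\big(1-\omega(m)\big)>h(1-h). \tag{3}$$

Take the program of Proposition 3. The numbers $\omega_e=\omega(m_e)$ are distinct.

**Rules.** Let the integer $Z'\ge Z$ bound $|m_ez+b_e|$ for all $e$ and all $|z|\le Z$. Give the states distinct labels $\lambda_s$ that are multiples of $3Z'$. Encode configurations by

$$\langle s,z\rangle=h+\delta(\lambda_s+z).$$

This encoding is injective for $|z|\le Z'$. The rational $\delta>0$ will be sufficiently small, and $o(1)$ refers to $\delta\to0$.

For a transition $e$ from $s$ to $s'$, let $\phi_e$ be the affine map $\langle s,z\rangle\mapsto\langle s',m_ez+b_e\rangle$. Put $K'_e=\phi_e(1)$ and $K_e=m_e/K'_e$. Then

$$\phi_e(\tau)=K_e'\big(1-K_e(1-\tau)\big),\qquad K_e=\frac{\omega_e}{1-h}+o(1),\qquad K'_e=\frac h{1-\omega_e}+o(1).$$

Give $e$ two rules.

- The *first rule* is $\tau\mapsto K_e(1-\tau)$ for $\tau\le\langle s,Z\rangle$. It has type $C$ if $s$ is an AND state, and type $B$ otherwise.
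- The *second rule* is $w\mapsto K'_e(1-w)$ for $w\le K_e(1-\langle s,-Z\rangle)$. It has type $B$.

Their pairs $(v,g)$ tend to $(h,\omega_e)$ and $(\omega_e,h)$, so they lie in $J^2$. The two rules apply in succession exactly when $\tau=\langle s,z\rangle$ with $|z|\le Z$. Along the first rule, $\Gamma=\Gamma(h,\omega_e)+o(1)$. This is strictly negative for one transition of an AND state and strictly positive for the other. Put $\tau_n=\langle s_0,z_n\rangle$.

**From configurations to numbers.** Take a closed set of configurations with registers in $[-Z,Z]$. Its codes, together with the intermediate values $K_e(1-\tau)$ of the transitions it uses, form a closed subset of $J$. This subset is finite if the original set is.

**From numbers to configurations.** Let $V$ be closed. Some rule applies to each element, so all elements are at most $h+o(1)$. Let $\tau=\langle s,z\rangle\in V$ with $|z|\le Z'$, and suppose that a rule sends $\tau$ to $w\in V$.

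No second rule applies to $\tau=h+o(1)$. The rule is therefore the first rule of some $e$, and $w=\omega_e+o(1)$. Some rule must in turn send $w$ into $V$. Two possibilities are excluded.

- The first rule of any $e'$ would give $\omega_{e'}(1-\omega_e)/(1-h)+o(1)$. By (3), this exceeds $h$ by a fixed amount.
- The second rule of $e'\ne e$ applies only if $\omega_{e'}>\omega_e$. It would give $h(1-\omega_e)/(1-\omega_{e'})+o(1)$, which also exceeds $h$ by a fixed amount.

Thus the second rule of $e$ sends $w$ into $V$. It follows that $e$ starts at $s$, that $|z|\le Z$, and that $\phi_e(\tau)\in V$. If $s$ is an AND state, (B) is consequently impossible, and the signs in (C) require both transitions.

Hence $\{(s,z):|z|\le Z',\ \langle s,z\rangle\in V\}$ is closed, and it is finite if $V$ is. Properties (a)–(c) complete the proof. ∎

## 5. A Two-Contaminant Plant for a Rule System

Given finitely many rules, we construct a potential and a plant together. A network that meets the bound of Proposition 1 will be able to mix streams only along certain rays in the concentration plane. The index of a ray will be the number on which the rules act.

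### 5.1. The Potential

Write $c=(p,q)$. For each of three families $X\in\{A,B,C\}$, define affine coordinates

$$\xi_X(c)=\tfrac92(18-\rho_Xp),\qquad \zeta_A(c)=\tfrac32(18-q),\qquad \zeta_X(c)=3(\nu_X-\sigma_Xq)\ \ (X=B,C).$$

The constants are the exact values

$$\rho_A=1,\qquad(\rho_B,\sigma_B,\nu_B)=(0.85,\,1.15,\,14.94),\qquad(\rho_C,\sigma_C,\nu_C)=(0.89,\,1.111,\,15).$$

Put $y_A=36$ and $y_B=y_C=33$. Let $I_A=[\frac23-\varepsilon,\frac23+9\varepsilon]$ and $I_B=I_C=[\frac13-2\varepsilon,\frac13+2\varepsilon]$. The *planes* of family $X$ are the affine functions

$$\ell_{X,\tau}=y_X-\tau(1-\tau)\,\xi_X-\tau\,\zeta_X,\qquad\tau\in I_X.$$

Let $\psi$ be the minimum of all planes. It is concave and strictly increasing in each coordinate. A plane is *active* at $c$ if it equals $\psi$ there. As $\varepsilon\to0$, the three families shrink to

$$\ell_A=p+q,\qquad\ell_B=0.85p+1.15q+0.06,\qquad\ell_C=0.89p+1.111q.$$

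Let $X(\tau,\xi)$ denote the point with $\xi_X=\xi$ and $\zeta_X=(2\tau-1)\xi$. For fixed $\tau$ and $\xi\ge0$, these points form a *ray*. Expansion gives

$$\ell_{X,\tau'}\big(X(\tau,\xi)\big)=y_X-\xi\tau^2+\xi(\tau'-\tau)^2. \tag{4}$$

The rays of a family share an apex. We need the apexes $\hat A=(18,18)$ and $\hat B=(18/0.85,\,14.94/1.15)$.

Put $\ell_*=\ell_{B,\,1/3-2\varepsilon}$. Let $a$ be the point with $p=18.2/0.85$ and $\ell_*(a)=39$. Let $E$ be the point with $p=18.1/0.85$ and $\ell_*(E)=36$. At both points $\xi_B$ and $\zeta_B$ are negative, so $\ell_*$ is the unique lowest plane of family $B$. In the limit $\varepsilon\to0$, we have $\ell_A(a)>39.4$ and $\ell_C(a)>39.09$. Hence $\psi(a)=39$, and only $\ell_*$ is active at $a$.

### 5.2. The Waste Stream and the Technologies

There is one waste stream, with flow $1$ and concentration $a$. Capacities are infinite. We specify each technology by its inlet limit $u$ and the image $Ru$, which together determine the rational matrix $R=\mathrm{diag}(r_1,r_2)$.

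**Supply technologies.** The pairs $(u,Ru)$ of $G_1$, $G_2$ and $G_3$ are $(a,\hat A)$, $(a,E)$ and $(E,\hat B)$. No technology supplies the apex of family $C$. This omission will enforce the two-sided condition (C).

**Rule technologies.** For each rule $(X,v,g)$, put

$$d=d_X(k)=\frac{27-3k\nu_X}{k(1-k)}.$$

This agrees with the earlier definition of $d_C$. The rule has a technology $P$ with $u=A(g,k^2d)$ and $Ru=X(kg,d)$.

We have $k\zeta_X(Ru)=\zeta_A(u)-k(1-k)d$, which gives $r_2=1/(2k\sigma_X)$. Consequently, for every $\omega$,

$$R\,A(\omega,k^2d)=X(k\omega,d),\qquad A(\omega,k^2d)\le u\iff\omega\ge g. \tag{5}$$

The function $\ell_{A,\omega}(c)-\ell_{X,k\omega}(Rc)$ does not depend on $q$, and by (4) it equals $3$ at $u$. Thus

$$\ell_{A,\omega}(c)-\ell_{X,k\omega}(Rc)=3-\mu\,(u_1-p),\qquad\mu=1-\rho_Xr_1+O(\varepsilon)\quad(\omega\in I_A). \tag{6}$$

**Return technologies.** Put $\bar\tau=\frac23+\varepsilon$. For $X=B,C$, technology $Q_X$ has $u=X(1-\bar\tau,x(\bar\tau))$ and $Ru=A(\bar\tau,x(\bar\tau))$.

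Here $r_1=\rho_X$, so $\xi_A(Rc)=\xi_X(c)$. On the line $q=u_2$ we have $\zeta_X(c)=-6$ and $\zeta_A(Rc)=6$. Therefore, for $\tau\in J$,

$$R\,X(1-\tau,x(\tau))=A(\tau,x(\tau)),\qquad X(1-\tau,x(\tau))\le u, \tag{7}$$

$$\ell_{X,1-\tau}(c)-\ell_{A,\tau}(Rc)=3-\mu\,(u_2-q),\qquad\mu=\sigma_X-r_2+O(\varepsilon). \tag{8}$$

As $\varepsilon\to0$, the technologies converge to those in Table 1, uniformly over all rules. In particular, all diagonal entries lie in $(0.83,1)$, and $\mu>0$ in (6) and (8).

| Technology | $u$ | $Ru$ | $(r_1,r_2)$ | Outlet family | First check | Second check |
|---|---|---|---|---|---|---|
| $P$, type $B$ | (16.98, 16.98) | (16.3765, 14.7652) | (0.964, 0.870) | $B$ | $A,A$: 2.818 | $C,A$: 2.981 |
| $P$, type $C$ | (17, 17) | (15.7303, 15.3015) | (0.925, 0.900) | $C$ | $A,A$: 2.968 | $B,C$: 2.989 |
| $Q_B$ | (16.4706, 14.7304) | (14, 14) | (0.850, 0.950) | $A$ | $B,B$: 2.940 | $C,B$: 2.986 |
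| $Q_C$ | (15.7303, 15.3015) | (14, 14) | (0.890, 0.915) | $A$ | $B,C$: 2.940 | $C,C$: 2.986 |
| $G_1$ | (21.4118, 18.0348) | (18, 18) | (0.841, 0.998) | $A$ | $B,B$: 2.940 | $C,B$: 2.982 |
| $G_2$ | (21.4118, 18.0348) | (21.2941, 15.5130) | (0.995, 0.860) | $B$ | $A,A$: 2.639 | $C,C$: 2.906 |
| $G_3$ | (21.2941, 15.5130) | (21.1765, 12.9913) | (0.994, 0.837) | $B$ | $A,A$: 2.639 | $C,C$: 2.906 |

Table 1: The technologies at $\varepsilon=0$, rounded. A check "$Y,W$: value" gives $\ell_W(u)-\ell_Y(Ru)$. For each listed pair, $\nabla\ell_W>R\nabla\ell_Y$ in both components.

### 5.3. Operating Points That Meet the Bound

**Proposition 5.** *For every technology, every plane $\ell$ and all $0\le c\le u$,*

$$\psi(c)\le3+\ell(Rc). \tag{9}$$

*Equality has the following consequences.*

*(a) For the technology of a rule $(X,v,g)$: $\ell=\ell_{X,k\omega}$ for some $\omega\ge g$, the plane $\ell_{A,\omega}$ is active at $c$, $\xi_A(c)=k^2d$ and $\xi_X(Rc)=d$.*

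*(b) For $Q_X$: $\ell=\ell_{A,\tau}$ for some $\tau\in J$, the plane $\ell_{X,1-\tau}$ is active at $c$, and $\zeta_X(c)=-6$.*

*(c) For $G_1$, $G_2$, $G_3$: $c=u$, and $\ell$ is respectively in family $A$, equal to $\ell_*$, or in family $B$.*

*Proof.* If $\ell'$ is a plane with $\nabla\ell'\ge R\nabla\ell$, then

$$\psi(c)-\ell(Rc)\le\ell'(c)-\ell(Rc)\le\ell'(u)-\ell(Ru). \tag{10}$$

First let $\ell$ belong to a family $Y$ other than the outlet family. Take $\ell'$ in the family $W$ listed for $Y$ in Table 1. The gradient inequalities there are strict and all fourteen values are below $3$. Both facts persist for small $\varepsilon$, so (9) is strict. From now on, $\ell$ belongs to the outlet family.

(a) Write $\ell=\ell_{X,k\omega}$. Since $k\ge(\frac13-\varepsilon)/(\frac23+\varepsilon)$ and $k\omega\le\frac13+2\varepsilon$, we have $\omega\le\frac23+7\varepsilon+O(\varepsilon^2)$.

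If $\omega\ge g$, then $\omega\in I_A$, and (6) gives (9). Equality requires that $p=u_1$ and that $\ell_{A,\omega}$ be active, as claimed.

If $\omega<g$, take $\ell'=\ell_{A,g}$. The components of $\nabla\ell'-R\nabla\ell$ are $1-\rho_Xr_1+O(\varepsilon)$ and $\frac32(g-\omega)$, both positive. By (4), the right side of (10) is $3-k^2d(g-\omega)^2<3$.

(b) Write $\ell=\ell_{A,\tau}$. If $\tau\le\bar\tau$, then $\tau\in J$, and (8) gives (9) and the equality conditions.

If $\tau>\bar\tau$, take $\ell'=\ell_{X,1-\bar\tau}$. The components of $\nabla\ell'-R\nabla\ell$ are $\frac92\rho_X[\bar\tau(1-\bar\tau)-\tau(1-\tau)]$ and $\sigma_X-r_2+O(\varepsilon)$, both positive. The right side of (10) is $3-x(\bar\tau)(\tau-\bar\tau)^2<3$.

(c) Take $\ell'=\ell_*$. The gradient inequality is strict in both components, where for $G_1$ we use $r_1<0.85$. Equality in (10) therefore requires $c=u$. The values of $\ell_*(u)$ are $39$, $39$ and $36$. Every plane of family $A$ equals $36$ at $\hat A$, and every plane of family $B$ equals $33$ at $\hat B$. At $E$, the planes of family $B$ are at least $36$, with equality only for $\ell_*$. ∎

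### 5.4. Optimal Networks and Closed Sets

For rational $\tau_0\in J$, set the discharge limit to $\theta=A(\tau_0,3/\tau_0^2)$. This point is near $(16.5,16.5)$, and (4) gives $\ell_{A,\tau_0}(\theta)=33$.

**Proposition 6.** *Every feasible network has cost at least $2$. If one has cost $2$, then $\tau_0$ lies in a finite closed set.*

*Proof.* By (9), Proposition 1 applies with $w_t=3$. Three times the cost is thus at least $39-\psi(\theta)\ge6$.

Suppose the cost is $2$. Then $\psi(\theta)=33$ and every bracket in (1) vanishes. This has three consequences.

- We have $c_0=\theta$, and $\ell_{A,\tau_0}$ is active there.
- A plane $\ell$ active at $c_j$ is active at every $o_i$ with $f_{ij}>0$. Indeed, the nonnegative numbers $\ell(o_i)-\psi(o_i)$ have weighted average zero.
- If $\ell$ is active at the outlet of a unit, then (9) holds with equality at its inlet.

Define

$$V=\{\tau\in I_A:\ \ell_{A,\tau}\text{ is active at some }c_j\text{ with }\xi_A(c_j)>0\}.$$

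When $\xi_A(c_j)>0$, the value $\ell_{A,\tau}(c_j)$ is strictly convex in $\tau$. Each mixer therefore contributes at most one element. So $V$ is finite, and it contains $\tau_0$.

Let $\tau\in V$ come from mixer $j$. Some inflow $o_i$ of $j$ has $\xi_A(o_i)>0$, and $\ell_{A,\tau}$ is active there. This inflow is not the waste stream, where only $\ell_*$ is active. By Proposition 5 and $\xi_A(\hat A)=0$, unit $i$ has technology $Q_X$ for some $X$. Hence $\tau\in J$, $\zeta_X(c_i)=-6$, and $\ell_{X,1-\tau}$ is active at $c_i$.

The index $1-\tau$ is interior to $I_X$. Stationarity in this index gives $\zeta_X(c_i)=(1-2\tau)\xi_X(c_i)$, so $\xi_X(c_i)=x(\tau)>0$.

The plane $\ell_{X,1-\tau}$ differs from $\ell_*$ and is active at every inflow of unit $i$. By Proposition 5, each inflow is the outlet of a rule technology of type $X$ or, only when $X=B$, the point $\hat B$.

Consider such a rule unit. Part (a) gives $1-\tau=k\omega$ with $\omega\ge g$, so its rule sends $\tau$ to $\omega$. Part (a) also shows that $\omega\in V$ and that the outlet has $\xi_X=d_X(k)$.

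Finally, $x(\tau)$ is a weighted average of $\xi_X$ over the inflows of unit $i$. If $X=B$, then $\xi_B(\hat B)=0$ forces at least one rule unit among them, and (B) holds. If $X=C$, all inflows come from rule units. The numbers $d_C(k)-x(\tau)=\Gamma(\tau,\omega)$ then average to zero, and (C) holds. Thus $V$ is closed. ∎

**Proposition 7.** *If $\tau_0$ lies in a closed set $V$, the infimum of the cost is $2$. If $V$ is finite, the infimum is attained.*

*Proof.* For each $\tau\in V$, fix the rule or rules that verify (B) or (C), and let $X$ be their type. Introduce the following units.

- A unit $Q[\tau]$ of technology $Q_X$, with inlet $X(1-\tau,x(\tau))$ and outlet $A(\tau,x(\tau))$.
- For each fixed rule, sending $\tau$ to $\omega$, a unit of its technology with inlet $A(\omega,k^2d)$ and outlet $X(1-\tau,d)$.

These operating points satisfy the inlet limits by (5) and (7). Add one unit of each supply technology. Feed $G_1$ and $G_2$ from the waste stream, and feed $G_3$ from $G_2$. Every other inlet is a convex combination of outlets on its own ray:

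- For type $C$, the inlet of $Q[\tau]$ lies between the outlets of its rule units, by (C).
- For type $B$, it lies between $\hat B$ and the outlet of its rule unit, since $x(\tau)=18+O(\varepsilon)$ and $d=18.36+O(\varepsilon)$.
- The inlet of a rule unit lies between $\hat A$ and the outlet of $Q[\omega]$. The weight of the latter is $k^2d/x(\omega)<\frac13$.
- The point $\theta$ lies between $\hat A$ and the outlet of $Q[\tau_0]$.

Suppose $V$ is finite. Use the mixing weights as transition probabilities of a Markov chain that starts at the discharge and moves upstream. The chain is absorbed at the waste stream, which is reachable from every state. Let $f_{ij}$ be the expected number of steps from $j$ to $i$, and delete unvisited units. These flows are finite and satisfy (N-2) and (N-3), so the network is feasible.

Assign the value $y_X-\xi\tau^2$ to the point $X(\tau,\xi)$, and the values $39$ and $36$ to $a$ and $E$. The value is affine along each ray, so its flow-weighted total is conserved in every mixer. It drops by exactly $3$ in every unit, and it equals $33$ at $\theta$. Summing over the network gives cost $(39-33)/3=2$.

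For arbitrary $V$, unfold the construction upstream from $Q[\tau_0]$ into a tree, using new rule and return units at each occurrence. Give $Q[\tau_0]$ depth $0$, and count depth in return units. The return units at depth $L$ deliver total flow at most $3^{-L}$, at concentrations near $(14,14)$.

Replace these units and their subtrees by one unit of technology $Q_B$. It takes a fraction $\alpha$ of its feed from the waste stream and the rest from its own outlet. Its inlet concentration is $\alpha(I-(1-\alpha)R)^{-1}a$. For a small fixed $\alpha$, this is below $(13,13)$. The replacement only lowers downstream concentrations, so the resulting finite network is feasible.

Apply the same summation to the retained units, with their original values. Every stream entering that part has value at most $39$, so those units cost at most $2$. The new unit costs at most $3^{-L}/\alpha$. Letting $L\to\infty$ and using Proposition 6 shows that the infimum is $2$. ∎

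### 5.5. Undecidability of Exact Design

**Theorem 2.** *There are a waste stream of unit flow with two contaminants, a finite set of technologies, and a computable sequence of discharge limits $\theta_n$ with the following properties. All data are rational, all limits are positive, all removal ratios lie in $(0,0.17)$, and there are no capacity limits. For every $n$, the infimum of the total treated flow over all finite feasible networks is $2$. It is attained if and only if $\mathcal M$ halts on $n$.*

*Proof.* Fix $\varepsilon$ small enough for Sections 4.2 and 5. Build the plant for the rules of Proposition 4, and put $\theta_n=A(\tau_n,3/\tau_n^2)$. Apply Propositions 4, 6 and 7. ∎

**Corollary 1.** *For this fixed waste stream and these fixed technologies, no algorithm with input $\theta$ can do any of the following:*

*(a) decide whether a feasible network of cost at most $2$ exists, or whether an optimal network exists;*

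*(b) produce a superstructure that contains an optimal network whenever one exists;*

*(c) produce a finite system of rational polynomial equations and inequalities, in continuous and bounded integer variables, that is solvable exactly when a feasible network of cost at most $2$ exists.*

*In particular, over the $n$ for which an optimal network exists, the least number of units in one is not bounded by any computable function of $n$.*

*Proof.* An algorithm for (a) would decide whether $\mathcal M$ halts. The systems in (c) are decidable by enumerating the integer variables and applying Tarski's decision procedure for the reals [17]. So (c) would give an algorithm for halting as well. For a given superstructure, feasibility at cost at most $2$ is likewise decidable, so (b) would also decide halting. Finally, a computable bound on the number of units would give such a superstructure for every $\theta_n$. ∎

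## 6. Concluding Remarks

When units may be repeated, the boundary of exact WWTN design lies between one contaminant and two. With one contaminant, finitely many commodities suffice and the problem is an LP. With two, no computable choice of commodities or copies yields a finite algebraic formulation that captures exactly which costs are achievable. The same holds for more contaminants, since additional ones may be given zero concentration.

The negative result has definite limits. The fixed set of technologies is large, and we have not tried to reduce it. A positive fixed charge per unit bounds the number of units affordable within a budget, and restores decidability. Approximate design is not excluded. Indeed, the infimum in Theorem 2 is known, and only its attainment is undecidable. It remains open whether, for two contaminants, the infimum itself can always be compared exactly with a given rational number.

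## References

[1] Y.-P. Wang, R. Smith, Design of distributed effluent treatment systems, *Chemical Engineering Science* 49 (1994) 3127–3145.

[2] W.-C. J. Kuo, R. Smith, Effluent treatment system design, *Chemical Engineering Science* 52 (1997) 4273–4290.

[3] G. C. Sahu, A. Garg, T. Majozi, S. Bandyopadhyay, Optimum design of waste water treatment network, *Industrial & Engineering Chemistry Research* 52 (2013).

[4] B. Galan, I. E. Grossmann, Optimal design of distributed wastewater treatment networks, *Industrial & Engineering Chemistry Research* 37 (1998) 4036–4048.

[5] R. Karuppiah, I. E. Grossmann, Global optimization for the synthesis of integrated water systems in chemical processes, *Computers & Chemical Engineering* 30 (2006) 650–673.

[6] J. P. Teles, P. M. Castro, H. A. Matos, Global optimization of water networks design using multiparametric disaggregation, *Computers & Chemical Engineering* 40 (2012) 132–147.

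[7] X. Cheng, X. Li, A multi-commodity flow formulation for the optimal design of wastewater treatment networks, *Computers & Chemical Engineering*, doi:10.1016/j.compchemeng.2019.106681.

[8] M. Alfaki, D. Haugland, A multi-commodity flow formulation for the generalized pooling problem, *Journal of Global Optimization* 56 (2013) 917–937.

[9] Z. Kovács, Z. Ercsey, F. Friedler, L. T. Fan, Separation-network synthesis: global optimum through rigorous super-structure, *Computers & Chemical Engineering* 24 (2000) 1881–1900.

[10] S. Wilson, V. Manousiouthakis, IDEAS approach to process network synthesis: application to multicomponent MEN, *AIChE Journal* 46 (2000) 2408–2416.

[11] D. Haugland, The computational complexity of the pooling problem, *Journal of Global Optimization* 64 (2016) 199–215.

[12] S. Goderbauer, M. Comis, F. J. L. Willamowski, The synthesis problem of decentralized energy systems is strongly NP-hard, *Computers & Chemical Engineering* (2019), doi:10.1016/j.compchemeng.2019.02.002.

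[13] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967, Chapter 14.

[14] O. Kurganskyy, I. Potapov, Reachability problems for PAMs, arXiv:1510.04121.

[15] D. Monniaux, On the decidability of the existence of polyhedral invariants in transition systems, arXiv:1709.04382.

[16] D. Monniaux, The existence of polyhedral invariants is undecidable for linear systems, arXiv:2609.31146.

[17] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.
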